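# On the mean square error and the maximum bias of $D_\theta$-depth-based fuzzy trimmed means: dimension-free bounds for convex distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two trimmed means compete for summarizing fuzzy number-valued data: the empirical fuzzy trimmed mean and Sinova's trimmed mean based on the $D_\theta$-depth. We compare their worst-case behaviour over the distributions with finite Fréchet variance $\sigma^2$ that are convex in Borell's sense. This class contains all log-concave laws, in finite or infinite dimension. For every trimming proportion $\beta$ and sample size $n$, the mean square error of the depth-based estimator about its population value is at most $C\sigma^2/((1-\beta)^2n)$, where $C$ is an absolute constant. For fixed $\beta$, its maximum bias under a small contamination fraction $\varepsilon$ is $O(\sigma\varepsilon)$, uniformly over the class. Both statements fail for the empirical fuzzy trimmed mean. We also prove asymptotic normality of the depth-based estimator under a condition on the trimming boundary, which log-concave laws satisfy for all but countably many $\beta$.

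*Keywords:* Fuzzy numbers, $D_\theta$-depth, Trimmed mean, Efficiency, Maximum bias, Convex measure

## 1. Introduction

The empirical fuzzy trimmed mean of Colubi and González-Rodríguez [1] averages the subsample of a given size that has the least variance. It adapts the impartial trimming of Gordaliza [2] and Cuesta-Albertos and Fraiman [3]. Sinova [4] proposed to average instead the observations with the largest $D_\theta$-depth, a version for fuzzy numbers of the $L^2$-depth of Zuo and Serfling [5]. She asked which location estimator should be chosen, and compared the two by simulating their mean square errors and maximum biases. Neither prevailed, and no bound was proved for either criterion.

For real data, Bickel and Lehmann [6] gave a classical argument in favour of trimming. If a total proportion $\beta$ is removed equally from the two tails, the asymptotic efficiency relative to the sample mean is at least $(1-\beta)^2$, with no need for symmetry. Robustness therefore has a bounded price.

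We know of no such guarantee for depth-based trimming that is uniform in the dimension. The limit theorems of Zuo [7], Massé [8] and Cholaquidis *et al.* [9] concern a fixed, sufficiently regular distribution on $\mathbb R^d$, as does that of García-Escudero *et al.* [10] for impartial trimming. For functional data, Fraiman and Muniz [11] prove consistency, and Gervini [12] studies the robustness of trimming by interpoint distances.

The main result of this paper is a finite-sample guarantee of this kind. Suppose that the distribution is convex in the sense of Borell [13] and has finite Fréchet variance $\sigma^2$. Let a fraction $\varepsilon\le\beta$, $\varepsilon<1/2$, of the sample be replaced arbitrarily. Theorem 5.1 bounds the root mean square error of the $D_\theta$-depth-based fuzzy trimmed mean by

$$\frac{C\sigma}{(1-\beta)(1-2\varepsilon)}\left(\frac1{\sqrt n}+\frac{\varepsilon}{\sqrt\beta}\right),$$

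with an absolute constant $C$. Symmetry, smoothness and finite dimension are not required. Over the same class, the worst-case error of the empirical fuzzy trimmed mean does not tend to zero. As in [4], each estimator is judged against its own population value.

The obstacle is that the usual arguments count the observations near the boundary of the trimming region. For the uniform law on a $d$-dimensional ball, the mean distances that define the depth concentrate in a window of width $O(\sigma/d)$, so for large $d$ almost all observations are near that boundary. We control instead how far the retained mass can be *transported*. The key geometric fact is that the squared mean distance of every integrable convex law is strongly convex, with a universal modulus.

Several tools are borrowed. Convexity of quantiles under convex measures is familiar in stochastic programming [14]. Proposition 3.2 is a displacement convexity argument in the spirit of McCann [15], proved by the dual method of Maurey [16] and Bobkov and Ledoux [17]. Writing a Hilbert norm as an average of Gaussian projections is classical (see e.g. Lyons [18]).

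Section 2 fixes the notation. Sections 3 and 4 study the population and the empirical $D_\theta$-depth, respectively. Section 5 compares the two estimators and examines the role of convexity. Section 6 gives the limit distribution, and Section 7 closes with some remarks.

## 2. Preliminaries on fuzzy numbers and convex distributions

Let $\mathcal F_c^2(\mathbb R)$ be the space of fuzzy numbers whose $\alpha$-levels have mid-points and spreads that are square integrable in $\alpha$. For $\theta>0$, the mapping

$$\widetilde U\longmapsto\big(\operatorname{mid}\widetilde U_\alpha,\ \sqrt\theta\operatorname{spr}\widetilde U_\alpha\big)_{\alpha\in(0,1]}$$

identifies this space with a convex cone of $\mathcal H=L^2(0,1]\times L^2(0,1]$. It preserves averages and turns the metric $D_\theta$ into the distance of $\mathcal H$. A random fuzzy number thus becomes a random element $X$ of $\mathcal H$, with law $P$, Aumann-type mean $EX$ and Fréchet variance $\sigma^2=E\|X-EX\|^2$.

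We assume throughout that $X$ is nondegenerate and integrable, and that $X_1,\dots,X_n$ are independent copies of $X$. Put

$$f(x)=E\|X-x\|,\qquad f_n(x)=\frac1n\sum_{i=1}^n\|X_i-x\|.$$

The $D_\theta$-depth and its empirical version are $1/(1+f)$ and $1/(1+f_n)$. For $\beta\in(0,1)$, write $p=1-\beta$ and $h=n-\lfloor n\beta\rfloor$.

**Definition 2.1.** *The **$D_\theta$-depth-based fuzzy trimmed mean** $\widehat T_{n,\beta}$ is the average of $h$ observations with the smallest values of $f_n$, ties being broken arbitrarily. Its population value is $T_\beta=E[X\mid X\in A]$, where $A=\{f\le q\}$ and $q$ is the smallest $p$-quantile of $f(X)$.*

Whenever $T_\beta$ is used below, $P(A)=p$.

**Definition 2.2.** *The **empirical fuzzy trimmed mean** is the average of a subsample of size $h$ with minimum variance. Its population value $\widetilde E_{[\beta]}$ is the conditional mean on a set of probability $p$ with minimum conditional variance.*

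**Definition 2.3.** *The law $P$ is **convex** if*

$$P(\lambda K+(1-\lambda)K')\ge\min\{P(K),P(K')\}$$

*for all nonempty compact $K,K'\subset\mathcal H$ and all $\lambda\in(0,1)$. It is **log-concave** if the minimum can be replaced by $P(K)^\lambda P(K')^{1-\lambda}$.*

We use the following results of Borell (see [13, 19]).

- Both classes are closed under continuous affine mappings and weak limits.
- A law whose support spans a $d$-dimensional affine space is convex if and only if it has there a density $V^{-d}$, with $V$ convex and $(0,\infty]$-valued. Consequently, a nondegenerate convex law on $\mathcal H$ has no atoms.
- A log-concave law satisfies $E\exp(\|X-EX\|/(C\sigma))\le2$. It remains log-concave when multiplied by a bounded log-concave function and normalized.

Here and below, $C$ denotes absolute constants that may change from line to line.

A trapezoidal random fuzzy number with an independent normal mid-point and exponential, uniform or gamma spreads (of shape at least 1) is log-concave. So is a uniformly distributed trapezoid on a bounded rating scale. Multivariate Student laws restricted to the cone of trapezoids are convex. Infinite-dimensional examples are the almost surely convergent series $\sum_j\xi_j\widetilde U_j$ with independent nonnegative log-concave coefficients.

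Our positive results hold in any real separable Hilbert space and are invariant under translations. In proving them we take $EX=0$. Then $f$ is convex and 1-Lipschitz, and

$$\|x\|\le f(x),\qquad Ef(X)^2\le2\sigma^2. \tag{1}$$

Finally, let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let $(\gamma_j)$ be independent standard normal variables, independent of the data. Set $\gamma(x)=\sum_j\gamma_j\langle x,e_j\rangle$ when the series converges, and $\gamma(x)=0$ otherwise. This is a jointly measurable Gaussian process with covariance $\langle x,y\rangle$, and

$$\|x-y\|=\sqrt{\pi/2}\;E_\gamma|\gamma(x)-\gamma(y)|. \tag{2}$$

## 3. The $D_\theta$-depth of a convex distribution

In this section $P$ is convex. The function $f$ can be affine along a half-line, but its square, which has the same level sets, is uniformly curved.

**Proposition 3.1.** *The function $x\mapsto f(x)^2-\|x\|^2/200$ is convex.*

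*Proof.* Fix $x$ and a unit vector $v$. Let $U=(x-X)/\|x-X\|$, let $U^\perp$ be its component orthogonal to $v$, and put $a=\|EU\|^2$. The derivative of $f$ at $x$ in the direction $v$ is $f'=E\langle U,v\rangle$. Define

$$f''=\liminf_{t\to0}\frac{f(x+tv)+f(x-tv)-2f(x)}{t^2}.$$

Fatou's lemma gives $f''\ge E[\|U^\perp\|^2/\|x-X\|]$. By the Cauchy–Schwarz inequality, $ff''\ge(E\|U^\perp\|)^2\ge\|EU^\perp\|^2$. Therefore

$$f'^2+ff''\ge a. \tag{3}$$

We need a second bound for small $a$. We use twice the fact that a measure on $[0,\infty)$ with mass $m$ and density at most $M$ has first moment at least $m^2/(2M)$.

For almost every $\gamma$, the variable $Z=\gamma(X)-\gamma(x)$ is an almost sure limit of continuous affine functions of $X$, so its law is convex. It has no atoms, because two independent copies of $X$ are almost surely different. Thus $Z$ has a density $\rho$ with $1/\rho$ convex.

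Put $u=\Pr(Z\le0\mid\gamma)$ and $\xi=4u(1-u)\in[0,1]$. If $\xi>0$, then $\rho$ is continuous at 0, and $\rho\le\rho(0)$ on at least one side of 0. That side has mass at least $\xi/4$. Hence, for fixed $\gamma$,

$$E|Z|\ge\frac{\xi^2}{32\rho(0)},\qquad \frac{d^2}{dt^2}\Big|_{t=0}E|Z-t\gamma(v)|=2\gamma(v)^2\rho(0).$$

By (2), Fatou's lemma and the Cauchy–Schwarz inequality,

$$\sqrt{ff''}\ge\frac14\sqrt{\frac\pi2}\,E_\gamma\big[|\gamma(v)|\xi\big]\ge\frac\pi{16}(E_\gamma\xi)^2.$$

The last step uses that $|\gamma(v)|$ has density at most $\sqrt{2/\pi}$. If $U'$ is an independent copy of $U$, then

$$E_\gamma\xi=2\Pr\big(\gamma(U)\gamma(U')<0\big)=\frac2\pi E\arccos\langle U,U'\rangle\ge\frac2\pi(1-a),$$

since $\arccos z\ge1-z$. Together with (3), this yields

$$f'^2+ff''\ge\max\left\{a,\frac{(1-a)^4}{16\pi^2}\right\}\ge\frac1{200}.$$

The lower symmetric second derivative of $f^2$ in the direction $v$ is $2(f'^2+ff'')$. Thus $f^2-\|\cdot\|^2/200$ is continuous and has a nonnegative lower symmetric second derivative at every point of every line. Such a function is convex. □

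From now on in this section, let $\sigma<\infty$. Denote by $\mathcal Q_p$ the set of probability measures $Q\le P/p$, that is, all ways of retaining a fraction $p$ of $P$. Let $W_2$ be the quadratic Wasserstein distance.

**Proposition 3.2.** *If $Q$ minimizes $\int f^2dQ$ over $\mathcal Q_p$, then*

$$W_2^2(Q,Q')\le400\int f^2\,d(Q'-Q)\qquad\text{for all }Q'\in\mathcal Q_p. \tag{4}$$

*Moreover, $f(X)$ has no atoms, $P(A)=p$ and $Q=P(\cdot\mid A)$.*

*Proof.* For a continuous function $w$ bounded below, let $q_u(w)$ be the smallest $u$-quantile of $w(X)$. Retaining the smallest values of $w$ shows that

$$\min_{Q''\in\mathcal Q_p}\int w\,dQ''=\frac1p\int_0^pq_u(w)\,du.$$

Take bounded continuous functions $g_0,g_1$ with $g_0(x)+g_1(y)\le\|x-y\|^2$, and put $w_i=f^2-g_i/400$. By Proposition 3.1,

$$f\left(\frac{x+y}2\right)^2\le\frac{w_0(x)+w_1(y)}2.$$

Each set $\{w_i\le q_u(w_i)\}$ has probability at least $u$. Convexity and inner regularity of $P$ therefore give $q_u(f^2)\le(q_u(w_0)+q_u(w_1))/2$. Averaging over $u\in(0,p)$, we get

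$$\int f^2dQ\le\frac12\int w_0\,dQ+\frac12\int w_1\,dQ'.$$

Equivalently, $\int g_0\,dQ+\int g_1\,dQ'\le400\int f^2d(Q'-Q)$. By Kantorovich duality [20, Theorem 5.10], the supremum of the left side over $(g_0,g_1)$ is $W_2^2(Q,Q')$. This proves (4), and shows that the minimizer is unique for every $p$.

Suppose that $P(f=s)>0$, and take $p$ strictly between $P(f<s)$ and $P(f\le s)$. Since $P$ has no atoms, the level set can be split in two different ways, giving two minimizers. Hence $f(X)$ has no atoms, and the remaining assertions follow. □

For a function $\psi$ on $\mathcal H$, define

$$R_\psi=(\psi+q-f)_+-(\psi+q-f)I_A\ge0.$$

This is the gain in $\psi+q-f$ obtained by replacing $A$ with the perturbed region $\{f\le q+\psi\}$. Its mean is quadratic in the size of the perturbation, provided that the threshold is adjusted suitably. Write $B=\{q/2\le f\le2q\}$.

**Proposition 3.3.** *Let $0<t\le1/3$, and let $\phi$ be $t$-Lipschitz with $\phi(0)=0$. There is $\Delta\in[-tq,tq]$ such that, for $\psi=\phi-\Delta$, the function $R_\psi$ vanishes outside $B$ and*

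$$ER_\psi(X)\le C\sigma t^2.$$

*Proof.* By (1), $|\phi|\le tf$. Hence $f-\phi\le(1+t)q$ on $A$, and $f-\phi>(1-t)q$ outside $A$. We can therefore choose $\Delta\in[-tq,tq]$ such that $q-\Delta$ is a $p$-quantile of $(f-\phi)(X)$. As $P$ has no atoms, there is a set $A'$ of probability $p$ with

$$\{\psi+q-f>0\}\subset A'\subset\{\psi+q-f\ge0\}.$$

We have $|\psi|\le t(f+q)$, whereas $|f-q|>(f+q)/3$ outside $B$. Thus $A\triangle A'\subset B$, and $R_\psi=0$ outside $B$.

Put $Q=P(\cdot\mid A)$, $Q'=P(\cdot\mid A')$ and $W=W_2(Q,Q')$. Then

$$ER_\psi(X)=p\int(\psi-f)\,d(Q'-Q).$$

Since $(f-q)(I_{A'}-I_A)\ge0$ and $f+q\le3q$ on $B$, inequality (4) gives

$$\int f\,d(Q'-Q)\ge\frac1{3q}\int(f^2-q^2)\,d(Q'-Q)\ge\frac{W^2}{1200q}.$$

Let $\bar\psi(x)$ be $\psi(x)$ truncated to $[-c(x),c(x)]$, where $c=6t(f-q/4)_+$. This function is $6t$-Lipschitz, equals $\psi$ on $B$, and vanishes on $\{f\le q/4\}$. Under an optimal coupling of $Q$ and $Q'$, the probability that at least one of the two points lies in $\{f>q/4\}$ is at most $2P(f>q/4)/p$. By the Cauchy–Schwarz inequality,

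$$\int\psi\,d(Q'-Q)=\int\bar\psi\,d(Q'-Q)\le6tW\sqrt{2P(f>q/4)/p}.$$

Maximizing the resulting quadratic in $W$ gives $ER_\psi(X)\le Ct^2qP(f>q/4)$. By Markov's inequality and (1), this is at most $C\sigma t^2$. □

## 4. The empirical $D_\theta$-depth

Proposition 3.3 applies to all small Lipschitz perturbations, but that class is too large to be controlled on a sample. We introduce a smaller one that still contains the sampling error of the depth and the effect of outliers. Convexity of $P$ is not needed here.

**Definition 4.1.** *The class $\mathcal S$ consists of the functions $\phi(x)=E_\gamma G(\gamma,\gamma(x))$, where $G$ is measurable, $G(\gamma,0)=0$, and $G(\gamma,\cdot)$ has a Lipschitz constant $L(\gamma)$ with $E_\gamma L^2\le1$.*

**Proposition 4.1.** *The following properties hold.*

*(a) The class $\mathcal S$ is convex and symmetric. Its members are 1-Lipschitz and vanish at 0. It contains $\langle\cdot,v\rangle$ for $\|v\|\le1$, and $\sqrt{2/\pi}\,(\|\cdot-y\|-\|y\|)$ for every $y$.*

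*(b) There is a random variable $\tau_n$, with $\|\tau_n\|_{L^8}\le C/\sqrt n$, such that $f_n-f-(f_n-f)(0)\in\tau_n\mathcal S$.*

*(c) If $\|x_1\|,\dots,\|x_m\|\le r$ and $\zeta_1,\dots,\zeta_m$ are independent random signs, then*

$$\Big\|\sup_{\phi\in\mathcal S}\Big|\sum_{i=1}^m\zeta_i\phi(x_i)\Big|\Big\|_{L^4}\le Cr\sqrt m.$$

*Proof.* (a) The first assertions follow from the Minkowski and Cauchy–Schwarz inequalities. For the two examples, take $G(\gamma,z)=\gamma(v)z$ and $G(\gamma,z)=|z-\gamma(y)|-|\gamma(y)|$.

(b) Let $F^\gamma$ and $F_n^\gamma$ be the distribution function of $\gamma(X)$ and its empirical version. By (2), the function in the statement is represented by

$$G(\gamma,z)=\sqrt{\pi/2}\int\big(|z-y|-|y|\big)\,d(F_n^\gamma-F^\gamma)(y).$$

Its derivative in $z$ is $\sqrt{2\pi}\,(F_n^\gamma-F^\gamma)(z)$ almost everywhere. Take $\tau_n^2=2\pi E_\gamma\|F_n^\gamma-F^\gamma\|_\infty^2$. For each $\gamma$, the Dvoretzky–Kiefer–Wolfowitz inequality [21] states that $\Pr(\|F_n^\gamma-F^\gamma\|_\infty>s)\le2e^{-2ns^2}$. Jensen's inequality and Fubini's theorem now give $E\tau_n^8\le Cn^{-4}$.

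(c) Let $\chi_i$ be the indicator of the interval between 0 and $\gamma(x_i)$. Writing $G(\gamma,\cdot)$ as the integral of its derivative, we bound the supremum by $(E_\gamma M^2)^{1/2}$, where $M=\int|\sum_i\zeta_i\chi_i(z)|\,dz$. Taking expectations in both $\zeta$ and $\gamma$,

$$E\Big(\sum_i\zeta_i\chi_i(z)\Big)^4\le3m\sum_iE\chi_i(z)\le6m^2e^{-z^2/(2r^2)}.$$

Minkowski's integral inequality yields $\|M\|_{L^4}\le Cr\sqrt m$, which proves (c). □

Equi-Lipschitz classes on $\mathcal H$ are separable under pointwise convergence, so suprema over them cause no measurability problems below.

## 5. Comparison of the two fuzzy trimmed means

### 5.1. The $D_\theta$-depth-based fuzzy trimmed mean

Let $\mathrm{Err}_{n,\varepsilon}$ be the supremum of $D_\theta(\widehat T_{n,\beta},T_\beta)$ over all ways of replacing at most $\varepsilon n$ observations and of breaking ties. The replacements may depend on the whole sample. Expectations of this supremum are understood as outer expectations.

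**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $X$ have a convex law with finite Fréchet variance $\sigma^2$. For all $n\ge1$, $\beta\in(0,1)$ and $\varepsilon\in[0,\beta]$ with $\varepsilon<1/2$,*

$$\big(E\,\mathrm{Err}_{n,\varepsilon}^2\big)^{1/2}\le\frac{C\sigma}{(1-\beta)(1-2\varepsilon)}\left(\frac1{\sqrt n}+\varepsilon\,\ell(\beta)\right), \tag{5}$$

*where $\ell(\beta)=\beta^{-1/2}$. If the law is log-concave, one may take $\ell(\beta)=\log(e/\beta)$.*

The sample mean has mean square error exactly $\sigma^2/n$. Taking $\varepsilon=0$, the efficiency of $\widehat T_{n,\beta}$ relative to it is therefore at least $(1-\beta)^2/C^2$ at every sample size.

*Proof.* Write $T=T_\beta$, $b=\lfloor n\beta\rfloor$ and $k=\lfloor n\varepsilon\rfloor\le b$. If $b=0$, nothing is replaced or trimmed, and $\beta<1/n$. In that case $\|T\|=\|E[XI_{A^c}(X)]\|/p\le\sigma\sqrt\beta/p$, and (5) follows. Assume that $b\ge1$, so that $n\beta/2\le b\le n\beta$.

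*Step 1. Decomposition.* Let $X_1',\dots,X_n'$ agree with the original sample outside a set $I$ of $k$ indices, and put $\hat f(x)=n^{-1}\sum_i\|X_i'-x\|$. Let $K$ be the set of $h$ indices retained from this sample. Define

$$K_0=\{i:X_i\in A\},\qquad N=\#K_0.$$

Order the indices by nondecreasing $\hat f(X_i)$, evaluated at the *original* observations. Break ties so that $K\setminus I$ precedes the other indices outside $I$. Let $K_1$ consist of the first $N$ indices. Then $h(\widehat T_{n,\beta}-T)=D_1+D_2+D_3$, where

$$D_1=\sum_{K_0}(X_i-T)+(N-h)T,\qquad D_2=\sum_{K_1}X_i-\sum_{K_0}X_i,\qquad D_3=\sum_KX_i'-\sum_{K_1}X_i.$$

The variables $(X_i-T)I_A(X_i)$ are independent and centred, with second moment at most $\sigma^2$. By (1), $\|T\|\le E[f(X)\mid X\in A]\le\sqrt2\sigma$. Also, $N$ is binomial with mean $np$, and $|h-np|<1$. Hence

$$\|D_1\|_{L^2}\le C\sigma\sqrt n. \tag{6}$$

*Step 2. A sample version of Proposition 3.3.* For $0<t\le1/3$, associate with each $\phi\in t\mathcal S$ a function $\psi=\phi-\Delta$ as in that proposition, and set

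$$\Omega(t)=\sup_{\phi\in t\mathcal S}\sum_{i=1}^nR_\psi(X_i).$$

For fixed $x$, the value $R_\psi(x)$ is a 1-Lipschitz function of $\psi(x)$ that vanishes at 0. Moreover, $R_\psi=0$ outside $B$. The symmetrization and contraction inequalities [22, Lemma 6.3 and Theorem 4.12] each cost a factor 2, and give

$$\|\Omega(t)\|_{L^4}\le Cn\sigma t^2+4\Big\|\sup_{\phi\in t\mathcal S,\ |\Delta|\le tq}\Big|\sum_{i:X_i\in B}\zeta_i(\phi(X_i)-\Delta)\Big|\Big\|_{L^4}.$$

Let $m$ be the number of observations in $B$. They have norm at most $2q$, so Proposition 4.1(c) bounds the last term by $Ctq(Em^2)^{1/4}$.

Put $\omega=P(f\ge q/2)$. Since $n\omega\ge n\beta\ge1$, we have $Em^2\le2(n\omega)^2$. By (1), $q^2\omega\le8\sigma^2$. Consequently,

$$\|\Omega(t)\|_{L^4}\le C\sigma(nt^2+t\sqrt n). \tag{7}$$

*Step 3. The term $D_2$.* By Proposition 4.1(a) and (b), $f-\hat f$ differs by a constant from some $g\in\tau\mathcal S$, where $\tau=\tau_n+3\varepsilon$. The set $K_1$ maximizes $\sum(g-f)(X_i)$ among index sets of size $N$.

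Suppose that $\tau\le t\le1/6$. Take a unit vector $v$ with $\langle D_2,v\rangle=\|D_2\|$, put $\phi=g+t\langle\cdot,v\rangle\in2t\mathcal S$, and let $\psi$ be the associated function. As $K_0$ and $K_1$ have the same size, constants cancel and

$$t\|D_2\|\le\sum_{K_1}(\psi+q-f)(X_i)-\sum_{K_0}(\psi+q-f)(X_i)\le\sum_{i=1}^nR_\psi(X_i)\le\Omega(2t). \tag{8}$$

Let $t_j=2^j(n^{-1/2}+\varepsilon)$. Consider the events $E_0=\{\tau\le t_0\}$ and $E_j=\{t_{j-1}<\tau\le t_j\}$ for $j\ge1$. Since $\|\tau\|_{L^8}\le Ct_0$, we have $\Pr(E_j)\le C2^{-8j}$. When $t_j\le1/6$, Hölder's inequality and (7) give

$$\big\|I_{E_j}\Omega(2t_j)/t_j\big\|_{L^2}\le C2^{-2j}\sigma(nt_j+\sqrt n)\le C2^{-j}\sigma nt_0.$$

On the union $E'$ of the remaining events, $\max\{t_0,2\tau\}>1/6$, so $\Pr(E')^{1/2}\le Ct_0$. There we use

$$\|D_2\|\le\sum_i\|X_i\|\le n\sigma+\Big|\sum_i\big(\|X_i\|-E\|X\|\big)\Big|,$$

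whose restriction to $E'$ has $L^2$-norm at most $C\sigma nt_0+\sigma\sqrt n$. None of these bounds depends on the replacements or on the ties. Summing them, we obtain

$$\big\|\sup\|D_2\|\big\|_{L^2}\le C\sigma(\sqrt n+n\varepsilon). \tag{9}$$

*Step 4. The term $D_3$.* Put $J=|N-h|+k$, and let $\mu$ be the average of the $b$ largest values of $\|X_i\|$. We claim that

$$\|D_3\|\le\frac{8J\mu}{1-2\varepsilon}. \tag{10}$$

The sets $K\setminus I$ and $K_1\setminus I$ are initial segments of the ordered indices outside $I$, with sizes at least $h-k$ and $N-k$. After cancellation, $D_3$ is thus a signed sum of at most $2J$ terms.

The triangle inequality and $\mu\ge n^{-1}\sum_i\|X_i\|$ give

$$(1-2\varepsilon)\|x\|-2\mu\le\hat f(x)-\hat f(0)\le\|x\|.$$

Therefore

$$\hat f(x)\le\hat f(y)\quad\Longrightarrow\quad(1-2\varepsilon)\|x\|\le\|y\|+2\mu. \tag{11}$$

Suppose first that $J\le b/2$. At least $n-k-\max\{h,N\}\ge b/2$ indices lie outside $I\cup K\cup K_1$. One of the corresponding observations, say $y$, has norm at most $2\mu$. Every term $x$ of $D_3$ satisfies $\hat f(x)\le\hat f(y)$, so (11) proves (10).

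Suppose now that $J>b/2$. Any collection of at most $2J$ original observations then has total norm at most $2J\mu$. This covers all terms of $D_3$ except the retained replacements. If there are $j$ of those, then $b-(k-j)\ge j$ unreplaced observations are discarded. Match the retained replacements with distinct discarded unreplaced observations. By (11), the total norm of the former is at most $(2J\mu+2k\mu)/(1-2\varepsilon)$, and (10) follows again.

Next, $\mu^2\le b^{-1}\sum_i\|X_i\|^2$, whence $\|\mu\|_{L^2}\le\sigma\sqrt{2/\beta}$. In the log-concave case, Jensen's inequality gives

$$Ee^{\mu/(C\sigma)}\le\frac1b\sum_iEe^{\|X_i\|/(C\sigma)}\le\frac4\beta,$$

and hence $\|\mu\|_{L^2}\le C\sigma\log(e/\beta)$.

Finally, $N'=N-I_A(X_1)$ is independent of $X_1$, and $|N-h|\le|N'-EN'|+2$. Thus

$$E\big[(N-h)^2\mu^2\big]\le\frac nb\,E\big[(N-h)^2\|X_1\|^2\big]\le\frac nb\,\sigma^2(2n\beta+8)\le12n\sigma^2.$$

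It follows that $\|J\mu\|_{L^2}\le C\sigma(\sqrt n+n\varepsilon\ell(\beta))$. Combining this with (6), (9) and (10), and dividing by $h\ge np$, proves (5). □

As in [4], the *maxbias* of an estimator at $P$ is the supremum of the distances between its asymptotic value at $P$ and its asymptotic values at the laws $(1-\varepsilon)P+\varepsilon G$. Asymptotic values are limits in probability, and $G$ ranges over all laws for which the limit exists.

**Corollary 5.1.** *If $P$ is convex with finite variance $\sigma^2$ and $\varepsilon<\min\{\beta,1/2\}$, the maxbias of $\widehat T_{n,\beta}$ is at most*

$$\frac{C\sigma\,\varepsilon\,\ell(\beta)}{(1-\beta)(1-2\varepsilon)}.$$

*Proof.* By (5), the asymptotic value at $P$ is $T_\beta$. For any $\varepsilon'>\varepsilon$, a contaminated sample arises from a sample of $P$ by at most $\varepsilon'n$ replacements, with probability tending to 1. Apply (5), let $n\to\infty$, and then let $\varepsilon'\downarrow\varepsilon$. □

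### 5.2. The empirical fuzzy trimmed mean

We use Le Cam's two-point bound. For two laws $P_\pm$, targets $t_\pm$ and any estimator $\hat t$ based on $n$ observations,

$$\max_\pm E_\pm\|\hat t-t_\pm\|^2\ge\tfrac14\|t_+-t_-\|^2\big(1-n\,d_{TV}(P_+,P_-)\big). \tag{12}$$

It follows by integrating $\|\hat t-t_+\|^2+\|\hat t-t_-\|^2\ge\|t_+-t_-\|^2/2$ against the minimum of the two product measures.

**Proposition 5.1.** *Fix $\beta\in(0,1)$, and let $\mathcal L$ be the class of log-concave laws of random fuzzy numbers for which $\widetilde E_{[\beta]}$ is unique.*

*(a) For every $n$, every estimator $\hat t$ satisfies*

$$\sup_{P\in\mathcal L}\frac{E\,D_\theta(\hat t,\widetilde E_{[\beta]})^2}{\sigma^2}\ge3\beta^2.$$

*(b) For every $\varepsilon>0$, the supremum over $\mathcal L$ of the maxbias of the empirical fuzzy trimmed mean, divided by $\sigma$, is at least $2\sqrt3\,\beta$.*

*Proof.* The translates of a fixed fuzzy number form an isometric copy of $\mathbb R$. On this line, let $P_\pm$ have densities proportional to $e^{\pm\delta x}$ on $[0,1]$, with $\delta>0$.

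An optimal trimming region is a ball centred at its own conditional mean [2, 3], say $[m-r,m+r]$. Under $P_+$ the density is increasing, so $m+r\le1$ would make the conditional mean larger than $m$. The retained interval must therefore be the interval $[a,1]$ of probability $p$. Thus $\widetilde E_{[\beta]}$ is unique, and tends to $1-p/2$ as $\delta\to0$. Under $P_-$ it tends to $p/2$.

The distance between the two values tends to $\beta$, while $\sigma^2\to1/12$ and $d_{TV}(P_+,P_-)\to0$. Part (a) follows from (12).

For small $\delta$ we have $P_-\ge(1-\varepsilon)P_+$, so $P_-$ is an $\varepsilon$-contamination of $P_+$. The empirical fuzzy trimmed mean is consistent at both laws, because they are absolutely continuous with unique population values [3]. This proves (b). □

### 5.3. The role of convexity

In dimension $d$, convex laws have densities $V^{-d}$ with $V$ convex. Lowering the exponent by any fixed factor destroys the dimension-free bound, although the densities remain unimodal.

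**Proposition 5.2.** *Fix $\kappa,\beta\in(0,1)$. Consider the laws of bounded random fuzzy numbers that have a density $V^{-\kappa d}$, with $V$ convex, on an affine space of some finite dimension $d$. For every $n$, every estimator $\hat t$ satisfies $\sup E\,D_\theta(\hat t,T_\beta)^2/\sigma^2\ge\beta^2$ over this class.*

*Proof.* Every bounded subset of $\mathbb R^d$ embeds affinely and isometrically into $\mathcal F_c^2(\mathbb R)$. Indeed, use its coordinates as the coefficients of $d$ orthonormal Lipschitz mid-point functions, and take the spread $M(1-\alpha)$ with $M$ large. We may therefore work in $\mathbb R^d$.

Fix $c>1/\kappa$ and put $w(t)=\log(t+c)-\kappa\log t$. On $[1,\infty)$ this function first decreases and then increases to infinity. Let $L>1$ satisfy $w(L)=w(1)$. Consider the density proportional to $x_1^{-\kappa d}$ on the convex body

$$\{x:1\le x_1\le s,\ \|(x_2,\dots,x_d)\|\le(x_1+c)/d\}.$$

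Its first marginal is proportional to $e^{dw(t)}/(t+c)$ on $[1,s]$. As $d\to\infty$, this marginal concentrates at 1 if $s<L$, and at $s$ if $s>L$.

Given $\eta\in(0,1/2)$, continuity provides $s_d^\pm\to L$ for which $\{x_1\le(1+L)/2\}$ has probability $1/2\pm\eta$. One of the resulting laws $P_\pm$ is the other conditioned on an event of probability $(1-2\eta)/(1+2\eta)$. Their total variation distance is thus at most $4\eta$.

As $d\to\infty$, the last $d-1$ coordinates tend uniformly to 0 in norm. The first marginals converge to the laws on $\{1,L\}$ that give mass $1/2\pm\eta$ to 1. In each limit the heavier point has the strictly smaller mean distance, so its cluster is retained first. Letting $d\to\infty$ and then $\eta\to0$, the distance between the two values of $T_\beta$ tends to $(L-1)\min\{1,\beta/p\}\ge(L-1)\beta$, while $\sigma\to(L-1)/2$. Now apply (12). □

## 6. The limit distribution

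Convexity is not assumed in this section. For $t\ne0$, let $\nu_t$ be $|t|^{-1}$ times the restriction of $P$ to the set where $f$ lies in the closed interval with endpoints $q$ and $q+t$.

**Definition 6.1.** *The proportion $\beta$ is **regular** if $\nu_t$ converges weakly to a finite nonzero measure $\nu$ as $t\to0$.*

Regularity implies that $P(f=q)=0$ and $P(A)=p$, and that $\nu$ is concentrated on the bounded set $\{f=q\}$.

**Proposition 6.1.** *If $f(X)$ is absolutely continuous, almost every $\beta$ is regular. If $P$ is log-concave, all but countably many $\beta$ are regular.*

*Proof.* In the first case, disintegrate $P=\int P_s\,\rho(s)\,ds$, where $\rho$ is the density of $f(X)$. Take a countable convergence-determining class of bounded continuous functions $w$, including the constant 1. For almost every $\beta$, we have $\rho(q)>0$ and $q$ is a Lebesgue point of all the functions $s\mapsto\rho(s)\int w\,dP_s$. Then $\nu_t\to\rho(q)P_q$.

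In the second case, $F(s)=P(f\le s)$ is continuous by Proposition 3.2, and log-concave because $f$ is convex. For all but countably many $\beta$ it is differentiable at $q$. The derivative is positive, because $0<F(q)<1$. Fix such a $\beta$, and restrict $P$ to the ball of radius $r=q+1$ centred at 0.

Let $w$ be a product of bounded positive concave continuous functions on this ball. Then $F_w(s)=\int_{\{f\le s\}}w\,dP$ is log-concave near $q$, so $F_w'(q-)\ge F_w'(q+)$.

Apply this to $w=\prod_{j\le m}(1\pm l_j)$, where the $l_j$ are linear functionals of norm less than $1/r$. The sum of these functions $F_w$ over all choices of signs is $2^mF$, whose derivative has no jump at $q$. Hence each of them is differentiable at $q$. It follows that all moments of the finite-dimensional marginals of $\nu_t$ converge as $t\to0$.

For tightness, let $\Pi_m$ be the projection onto the orthogonal complement of $e_1,\dots,e_m$, and take $w_m=1-\|\Pi_mx\|^2/(2r^2)$. The concave functions $\log F_{w_m}$ converge to $\log F$ near $q$, so their one-sided derivatives at $q$ converge to that of $\log F$. Thus

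$$\lim_{m\to\infty}\limsup_{t\to0}\int\|\Pi_mx\|^2d\nu_t=0.$$

Since the supports are bounded, this and the convergence of moments imply weak convergence. The limit has mass $F'(q)>0$. □

The first hypothesis holds whenever $X$ has a density on a finite-dimensional family, such as the trapezoids. This follows from the coarea formula, because the gradient of $f$ on that space vanishes only on its set of minimizers, which is $P$-null.

**Theorem 6.1.** *Let $X$ be integrable, let $\beta$ be regular, and put $\bar x=\int x\,d\nu/\nu(\mathcal H)$. Then*

$$\sqrt n\,(\widehat T_{n,\beta}-T_\beta)=\frac1{\sqrt n}\sum_{i=1}^n\mathrm{IF}(X_i)+o_P(1),$$

*where*

$$p\,\mathrm{IF}(y)=(y-T_\beta)I_A(y)-(\bar x-T_\beta)(I_A(y)-p)-\int(x-\bar x)\|x-y\|\,d\nu(x).$$

*The function $\mathrm{IF}$ is bounded and centred. In particular, the limit law is Gaussian in $\mathcal H$, with the covariance operator of $\mathrm{IF}(X)$.*

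*Proof.* Put $Z(x)=(x-T_\beta,1)$, and let $K_0$ and $N$ be as in Section 5.1. Fix $M$. Consider all $M$-Lipschitz functions $\psi$ with $|\psi(0)|\le M$, and all index sets $K$ such that

$$\{i:f(X_i)<q+\psi(X_i)/\sqrt n\}\subset K\subset\{i:f(X_i)\le q+\psi(X_i)/\sqrt n\}.$$

We claim that, uniformly over these choices,

$$\frac1{\sqrt n}\Big(\sum_KZ(X_i)-\sum_{K_0}Z(X_i)\Big)=\int Z\psi\,d\nu+o_P(1). \tag{13}$$

By (1), for large $n$ only points of norm at most $2q$ contribute, and on that ball $Z$ and $\psi$ are uniformly bounded. Given $\eta>0$, partition the ball into finitely many $\nu$-continuity sets $B_j$, one with $\nu$-measure at most $\eta$ and the others with diameter at most $\eta$. For each $j$ and $z$, Chebyshev's inequality gives

$$n^{-1/2}\,\#\{i:X_i\in B_j,\ f(X_i)\text{ lies between }q\text{ and }q+z/\sqrt n\}\ \xrightarrow{P}\ |z|\,\nu(B_j).$$

By monotonicity, the convergence is uniform for bounded $z$. On each small cell, $\psi$ and $Z$ oscillate by at most $M\eta$ and $\eta$. Bounding $\psi$ there by its infimum and its supremum shows that the error in (13) is $O(\eta)+o_P(1)$. This proves the claim.

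Let $g=f-f_n-(f-f_n)(0)$. The retained set has the above form with $\psi_n=\sqrt n\,g+c_n$ for some number $c_n$. By Proposition 4.1, the Lipschitz constant of $\sqrt n\,g$ is $O_P(1)$.

Apply the second coordinate of (13) to $\sqrt n\,g\pm c$ for a large constant $c$. Since $h-N=O_P(\sqrt n)$ and $\nu(\mathcal H)>0$, monotonicity shows that $c_n=O_P(1)$. We may therefore use (13) for $\psi_n$, which gives

$$\int\psi_n\,d\nu=-\frac1{\sqrt n}\sum_i(I_A(X_i)-p)+o_P(1),$$

$$\frac h{\sqrt n}(\widehat T_{n,\beta}-T_\beta)=\frac1{\sqrt n}\sum_{K_0}(X_i-T_\beta)+(\bar x-T_\beta)\int\psi_n\,d\nu+\int(x-\bar x)\psi_n\,d\nu+o_P(1).$$

As $f$ is constant on the support of $\nu$, the last integral equals $-\sqrt n\int(x-\bar x)f_n\,d\nu$. This proves the expansion. The same fact shows that $E\,\mathrm{IF}(X)=0$.

Finally, subtracting $\|\bar x-y\|$ from $\|x-y\|$ bounds the norm of the integral in $\mathrm{IF}$ by $\int\|x-\bar x\|^2d\nu$. Thus $\mathrm{IF}$ is bounded, and the central limit theorem in $\mathcal H$ applies. □

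## 7. Concluding remarks

Over convex distributions with finite variance, both criteria used in [4] favour the $D_\theta$-depth-based fuzzy trimmed mean in the worst case. For fixed $\beta$, its mean square error is within a constant factor of that of the sample mean, and its maxbias is $O(\sigma\varepsilon)$ for small $\varepsilon$. The constants do not depend on the distribution, its dimension or $\theta$. The empirical fuzzy trimmed mean has neither uniform guarantee.

These results have three limitations. First, at a particular distribution the empirical fuzzy trimmed mean may still be the better estimator. Second, the constant obtained in Theorem 5.1 is large and has not been optimized. Third, the $\chi_1^2$ spreads simulated in [4] do not have a convex law. Section 6 covers that model for almost every $\beta$, but Theorem 5.1 does not.

It remains open to find the best constant in the efficiency bound, and to decide whether $(1-\beta)^{-2}$ can be replaced by $(1-\beta)^{-1}$ in the bound on the mean square error.
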